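\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathbb{F}}

\title{Quantum Secret Sharing at the Cost of Teleportation:\\ Access Structures without a 2-out-of-3 Minor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a quantum secret is divided into classical and quantum shares, each non-redundant classical share needs at least $2$ bits, and each non-redundant quantum share at least $1$ qubit, per qubit of the secret. We ask which access structures are \emph{ideal}, i.e., allow all these bounds to be met exactly and simultaneously for some dimension of the secret. We answer the question for all access structures that do not contain the 2-out-of-3 threshold as a minor, with any number of shares and arbitrary encoders. Call a set $W$ of quantum shares \emph{odd} if any two minimal qualified sets, equal or not, have an odd number of common shares in $W$. Such an access structure is ideal if and only if it is the port of a binary matroid and its quantum shares form a non-empty union of odd sets. The converse rests on a rigidity theorem: for the port of a 3-connected binary matroid with at least four elements, every ideal scheme is locally equivalent to a qubit stabilizer scheme. Strong subadditivity and weak monotonicity do not suffice for this converse. We give a feasible access structure with $18$ quantum shares that is ideal for classical secrets and is consistent with these inequalities at the ideal share sizes, yet has no ideal quantum scheme in any dimension.
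\end{abstract}

\newpage
\allowdisplaybreaks

\section{Introduction}

When can a quantum secret be shared so that no share costs more than it does in teleportation? Teleportation \cite{Teleport} and the quantum one-time pad \cite{Pad} turn one qubit into a classical share of $2$ bits and a quantum share of $1$ qubit, neither of which is useful alone. Whatever the access structure, a share that is needed by some qualified set cannot be smaller than this \cite{Gottesman, Fortescue_Gour, Sun}. We call a scheme \emph{ideal} if every share has exactly this size.

\subsection{Ideal Quantum Secret Sharing}

Classical shares were brought into quantum secret sharing \cite{CGL, Gottesman} in order to save quantum storage \cite{Nascimento, Singh_Srikanth, Fortescue_Gour}. Sun \cite{Sun} fixed in advance which shares are classical and studied the optimal share rates. He showed that an access structure is feasible exactly when the intersection of any two qualified sets contains a quantum share. The structures solved in \cite{Sun} are of two kinds. The twin threshold structures are ideal, by a scheme of \cite{Singh_Srikanth}. Six other structures with two quantum shares are not, because these two shares need $3$ qubits in total. We look for the rule that separates ideal from non-ideal structures.

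For classical secrets, ideal access structures are matroid ports \cite{BD}, and those that are ideal for a one-bit secret are the ports of binary matroids \cite{Beimel_Chor}. In general it is undecidable whether an access structure is ideal \cite{Kuhne_Yashfe}. Our problem inherits this undecidability (Remark \ref{rem:undec}), so an effective answer needs a restriction on the access structure.

For quantum shares only, Sarvepalli and Raussendorf \cite{SR} built ideal schemes from representable identically self-dual matroids. Ganguly \cite{Ganguly} determines the access structures of the stabilizer codes that come from represented Lagrangian matroids. Both works start from a code. The closest converse results that we know are those of Song and Cao \cite{Song_Cao}. They pass from quantum entropies to a matroid, and they restrict the dimension of ideal schemes for the Fano access structure, which is one member of our class, and for its non-Fano counterpart. We claim no priority for the passage to a matroid or for the Fano case.

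Our results are as follows. We first determine what the standard entropy inequalities say about an ideal scheme (Theorem \ref{thm:ent}). The main result (Theorem \ref{thm:main}) then characterizes the ideal access structures among all those without a 2-out-of-3 minor. This class contains read-once AND/OR formulas, two-terminal connectivity in undirected graphs, and every structure realized by a binary linear scheme with one bit per share. Feasibility asks that qualified sets meet in a quantum share, and ideality turns out to depend on the \emph{parity} of these intersections. To our knowledge the characterization is new even when there are no classical shares.

The achievable scheme is a CSS-type construction in the spirit of \cite{Smith, SR}, and the parity condition is a form of the multiplication property of linear secret sharing \cite{CDM}. The main work is the converse, which must rule out every encoder in every dimension. We recover Pauli operators from the entropies of the scheme (Theorem \ref{thm:rigid}) and read the parity condition off their commutation relations. This is a quantum counterpart of the way Mat\'u\v{s} \cite{Matus} recovers groups from classical ideal schemes. Finally, we show by an example that the standard inequalities cannot replace this argument (Theorem \ref{thm:grid}).

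\section{Problem Statement}

We use the model of \cite{Sun}. A secret of dimension $d \geq 2$ is maximally entangled with a reference system $R$. A quantum channel maps the secret to classical shares $\cY = \{Y_1, \cdots, Y_{N_1}\}$ and quantum shares $\cQ = \{Q_1, \cdots, Q_{N_2}\}$, where $N_1 = 0$ is allowed. Write
\begin{eqnarray}
E = \{R\} \cup \cY \cup \cQ, \qquad E_Q = \{R\} \cup \cQ,
\end{eqnarray}
and let $\rho$ be the resulting classical-quantum state of $E$. Entropies are taken to base $d$, and we omit the braces around one-element sets.

The access structure $\cA$ is a non-empty, upward closed family of non-empty sets of shares, called qualified sets. Its minimal members form the family $\cD$, and we assume that every share lies in a member of $\cD$. The decoding and security constraints are \cite{Imai, Sun}
\begin{eqnarray}
I(R; A) = 2 ~\mbox{ if } A \in \cA, \qquad I(R; A) = 0 ~\mbox{ if } A \notin \cA, \qquad A \subset \cY \cup \cQ. \label{req}
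\end{eqnarray}
A scheme is \emph{ideal} if every $Y_i$ has an alphabet of size $d^2$ and every $Q_j$ has dimension $d$. We say that $\cA$ is \emph{$d$-ideal} if it has an ideal scheme with a $d$-dimensional secret, and \emph{ideal} if it is $d$-ideal for some $d$. In the terms of \cite{Sun}, this means that the share rate tuple $(2, \cdots, 2, 1, \cdots, 1)$ is achievable. We study exact achievability, not membership in the closure of the achievable set.

We say that $\cA$ has a \emph{2-out-of-3 minor} if there are a set $A$ of shares and three shares outside $A$ such that $A$ together with any two of them is qualified, while $A$ together with any one of them is not.

Our matroid terminology follows \cite{Oxley}. For a matroid $M$ on $E$ with rank function $r$, the nullity of $A$ is $\nu(A) = |A| - r(A)$. A circuit is a minimal dependent set, and $M$ is connected if any two elements lie in a common circuit. The \emph{port} of $M$ is the family of sets $A \subset E \setminus R$ with $r(A \cup R) = r(A)$. A connected matroid is determined by its port. Put
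\begin{eqnarray}
\kappa(A) = r(A) + r(E \setminus A) - r(E) = \nu(E) - \nu(A) - \nu(E \setminus A). \label{kappa}
\end{eqnarray}
A 2-separation is a partition $(A, E \setminus A)$ with $\kappa(A) \leq 1$ and at least two elements on each side. A connected matroid without a 2-separation is 3-connected. If it has at least four elements, then all its circuits and cocircuits have at least three.

A binary matroid is given by a subspace of $\F_2^E$. We view its vectors as subsets of $E$, call them \emph{cycles}, and add them by symmetric difference. The circuits are the minimal non-empty cycles, and $\nu(A)$ is the dimension of the space of cycles inside $A$. The matroid $F_7^*$ is the binary matroid whose cycles form the $[7,3]$ simplex code.

\section{Results}

Write $H(X \mid A) = H(X \cup A) - H(A)$. The converse proofs in \cite{Sun} use the bounds on entropy given by the share sizes, together with the following \emph{basic inequalities} for subsets of $E$:
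\begin{eqnarray}
H(A) + H(B) &\geq& H(A \cup B) + H(A \cap B), \label{ssa} \\
H(Y_i \mid A) &\geq& 0, \label{mono} \\
H(X \mid A) + H(X \mid B) &\geq& 0 \quad \mbox{if } X \cap (A \cup B) = \emptyset \mbox{ and } A \cap B \subset \cY. \label{wm}
\end{eqnarray}
Here (\ref{ssa}) is strong subadditivity, and (\ref{wm}) is weak monotonicity averaged over the value of $A \cap B$. The first theorem describes their content for ideal schemes. It holds for every access structure.

\begin{theorem}\label{thm:ent}
If $\cA$ has an ideal scheme, then $\cA$ is the port of a connected matroid $M$ on $E$, and the scheme satisfies
\begin{eqnarray}
H(A) = 2 r(A) - |A \cap E_Q|, ~\forall A \subset E. \label{ent}
\end{eqnarray}
For any matroid $M$ on $E$, the function (\ref{ent}) obeys the basic inequalities if and only if
\begin{eqnarray}
|C \cap C' \cap E_Q| \neq 1 ~\mbox{ for all circuits } C, C' \mbox{ of } M, \mbox{ equal or not}. \label{notone}
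\end{eqnarray}
\end{theorem}

Theorem \ref{thm:ent} is proved in Section \ref{sec:ent}. It accounts for the six non-ideal structures of \cite{Sun}, each of which is the port of a matroid with a circuit whose only non-classical element is $Q_2$.

\vspace{0.1in}
Call a set $W \subset \cQ$ \emph{odd} if
\begin{eqnarray}
|D_1 \cap D_2 \cap W| \mbox{ is odd for all } D_1, D_2 \in \cD, \mbox{ including } D_1 = D_2. \label{odd}
\end{eqnarray}
The odd sets are the solutions of a linear system over $\F_2$. Our main result is the following.

\begin{theorem}\label{thm:main}
An access structure $\cA$ without a 2-out-of-3 minor is ideal if and only if
\begin{enumerate}
\item[(C1)] the symmetric difference of any odd number of minimal qualified sets is qualified, and
\item[(C2)] $\cQ$ is non-empty and is a union of odd sets.
\end{enumerate}
In that case $\cA$ is $2^m$-ideal whenever $2^m > N_2$. Moreover, such an access structure is $2$-ideal if and only if (C1) holds and $\cQ$ itself is odd.
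\end{theorem}

Theorem \ref{thm:main} is proved in Section \ref{sec:main}. The proof also shows that (C1) holds exactly for the ports of binary matroids. As an example, take $\cD = \{ \{Y_1, Q_1\}, \{Q_1, Q_2\} \}$ from \cite{Sun}. The only odd set is $\{Q_1\}$, so this structure is not ideal. For $\cD = \{ \{Y_1, Q_1\}, \{Q_1, Q_2, Q_3\} \}$ the set $\cQ$ is odd, so a single qubit can be shared ideally. For $\cD = \{ \{Y_1, Q_1\}, \{Q_1, Q_2, Q_3, Q_4\} \}$ the odd sets cover $\cQ$ but $\cQ$ is not odd, so the structure is ideal only with a larger secret.

\vspace{0.1in}
When the matroid does not decompose, the converse determines the form of the scheme.

\begin{theorem}\label{thm:rigid}
Let $\cA$ be the port of a 3-connected binary matroid with at least four elements. Then every ideal scheme for $\cA$ has $d = 2^m$ for some $m$. After a change of basis in $R$ and in each $Q_j$, and a labeling of the values of each $Y_i$ by $2m$ bits, $\rho$ is the normalized projection onto a qubit stabilizer code.
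\end{theorem}

Theorem \ref{thm:rigid} is proved in Section \ref{sec:rigid}.

\vspace{0.1in}
Lastly, (C2) is strictly stronger than (\ref{notone}). Take a $3 \times 3$ grid and put two quantum shares in each cell. Any number of classical shares, possibly none, may also be placed in the cells. A \emph{pattern} is a set of cells with an even number of cells in every row and every column. In the \emph{grid structure}, a minimal qualified set consists of all the shares in a pattern that has an odd number of cells on the main diagonal.

\begin{theorem}\label{thm:grid}
The grid structure is feasible. It is the port of a binary matroid, so it has an ideal classical scheme for a one-bit secret. The function (\ref{ent}) of this matroid satisfies (\ref{req}) and all basic inequalities at the ideal share sizes. Nevertheless, the grid structure is not $d$-ideal for any $d$.
\end{theorem}

Theorem \ref{thm:grid} is proved in Section \ref{sec:grid}. We do not know whether the ideal rates of the grid structure can be approached in the limit by non-ideal schemes.

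\section{Proof of Theorem \ref{thm:ent}}\label{sec:ent}

We use the Brickell--Davenport theorem \cite{BD} in the polymatroid form due to Blakley and Kabatianski (see Theorem 18 of \cite{Csirmaz}). Let $f$ be a monotone submodular function on the subsets of $E$, with $f(\emptyset) = 0$ and $f(j) = 1$ for all $j \in E$. Suppose that $f(A \cup R) - f(A)$ is $0$ for qualified $A$ and $1$ for every other set $A$ of shares, and that every share lies in a minimal qualified set. The theorem states that $f$ is then the rank function of a matroid.

For an ideal scheme, put $f(A) = \frac{1}{2}\big(H(A) + |A \cap E_Q|\big)$. This function is submodular by (\ref{ssa}). It is monotone by (\ref{mono}) and the Araki--Lieb bound $H(j \mid A) \geq -1$ for $j \in E_Q$. We have $f(R) = 1$, and the share sizes give $f(j) \leq 1$. For a set $A$ of shares,
\begin{eqnarray}
f(A \cup R) - f(A) = 1 - \tfrac{1}{2} I(R; A), \label{incr}
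\end{eqnarray}
which takes the required values by (\ref{req}). If $j \in D \in \cD$, then
\begin{eqnarray}
f(D \setminus j) + f(j) \geq f(D) = f(D \cup R) \geq f\big((D \setminus j) \cup R\big) = f(D \setminus j) + 1,
\end{eqnarray}
so $f(j) = 1$. Hence $f$ is the rank function of a matroid $M$ with port $\cA$, which gives (\ref{ent}). Every share lies in a circuit $D \cup R$, so $M$ is connected.

Now let $M$ be any matroid and define $H$ by (\ref{ent}). Then (\ref{ssa}) and (\ref{mono}) hold. For $e \notin A$, the value $H(e \mid A)$ is negative exactly when $e \in E_Q$ and $e$ lies in a circuit inside $A \cup e$. In that case it is $-1$, and for every other $e \in E_Q \setminus A$ it is $1$. So (\ref{wm}) holds for all one-element sets $X$ if and only if (\ref{notone}) holds. For $X = \{e_1, \cdots, e_t\}$, applying the chain rule in opposite orders gives
\begin{eqnarray}
H(X \mid A) + H(X \mid B) = \sum_{i=1}^t \Big( H(e_i \mid A, e_1, \cdots, e_{i-1}) + H(e_i \mid B, e_{i+1}, \cdots, e_t) \Big),
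\end{eqnarray}
so the general case of (\ref{wm}) follows from the one-element case. \qed

\begin{remark}\label{rem:undec}
For unrestricted access structures, ideality is undecidable. Let $\Gamma$ be a classical access structure on $Y_1, \cdots, Y_N$ without redundant shares. Add shares $Y_0$ and $Q_1$, and let $\cD$ consist of $\{Q_1, Y_0\}$ and the sets $Q_1 \cup D$ with $D$ minimal in $\Gamma$. If $\Gamma$ is classically ideal, we store a one-time padded secret in $Q_1$, give the key to $Y_0$, and share the two digits of the key according to $\Gamma$. This scheme is ideal. Conversely, take an ideal scheme and its matroid. For $A \subset \{Y_1, \cdots, Y_N\}$, the circuit $\{R, Q_1, Y_0\}$ shows that $A \in \Gamma$ if and only if $A \cup Q_1$ spans $Y_0$. Since $\cY$ does not span $Q_1$, this happens if and only if $A$ spans $Y_0$. By (\ref{ent}), the variables $Y_1, \cdots, Y_N$ form an ideal classical scheme for $\Gamma$ with secret $Y_0$. The existence of such a scheme is undecidable \cite{Kuhne_Yashfe}.
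\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Converse}

We need four facts from matroid theory.
\begin{enumerate}
\item[(M1)] (Bixby \cite{Bixby}) In a connected non-binary matroid, every element lies in a minor isomorphic to the uniform matroid $U_{2,4}$.
\item[(M2)] (Seymour \cite{Seymour}, a special case of the max-flow min-cut theorem) Let a binary matroid have no $F_7^*$ minor, and let $e$ be a non-loop element that lies in no cocircuit of size at most two. Then there are two circuits whose intersection is $\{e\}$.
\item[(M3)] (Tutte's linking theorem \cite{Tutte, Oxley}) Let $X, X'$ be disjoint, and suppose $\kappa(A) \geq 2$ whenever $X \subset A \subset E \setminus X'$. Then $\kappa(X) \geq 2$ holds in some minor with ground set $X \cup X'$.
\item[(M4)] (2-sums, Section 8.3 of \cite{Oxley}) Let $(A_1, A_2)$ be a 2-separation of a connected binary matroid $M$. Then there are connected binary matroids $M_i$ on $A_i \cup p$, where $p$ is a new element, such that the cycles of $M$ are the sums of a cycle of $M_1$ and a cycle of $M_2$ that both contain $p$ or both avoid $p$.
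\end{enumerate}

The plan is to study the operator Schmidt decompositions of the state on each circuit. In a 3-connected matroid we find one circuit whose state is stabilized by a full group of product unitaries, and we spread this property to all circuits. The general case follows by induction on 2-separations. The induction creates systems that may be partly classical and partly quantum, so we work with general finite-dimensional algebras.

\paragraph{Models of a matroid.}
For each $j \in E$ let $\cB_j$ be a finite-dimensional $C^*$-algebra with a faithful normalized trace. Put $\cB_A = \bigotimes_{j \in A} \cB_j \subset \cB_E$ and let $\tau$ be the product trace. We regard $\cB_A$ as a Hilbert space with inner product $\tau(x^\dagger y)$ and norm $\|\cdot\|$. Let $\mathbb{E}_A : \cB_E \to \cB_A$ be the map that applies $\tau$ to the factors outside $A$.

For an integer $n \geq 2$, a \emph{model of order $n$} of a matroid $M$ is a positive $\delta \in \cB_E$ with $\tau(\delta) = 1$ such that, for every $A \subset E$,
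\begin{eqnarray}
\delta_A \triangleq \mathbb{E}_A(\delta) = n^{\nu(A)} P_A ~\mbox{ for a projection } P_A. \label{model}
\end{eqnarray}
Thus $\tau(P_A) = n^{-\nu(A)}$, $P_{A'} \leq P_A$ when $A \subset A'$, and $\delta_A = 1$ when $A$ is independent. The model is \emph{minimal} if every $\cB_j$ has dimension $n$ as a vector space.

\begin{lemma}\label{lem:model}
An ideal scheme gives a minimal model of order $n = d^2$ of its matroid, in which $\cB_j$ is noncommutative exactly for $j \in E_Q$.
\end{lemma}

\begin{proof}
Let $\cB_j$ consist of all $d \times d$ matrices for $j \in E_Q$, and of the diagonal $d^2 \times d^2$ matrices for $j \in \cY$. Let $\delta$ be the multiple of $\rho$ with $\tau(\delta) = 1$. By (\ref{ent}),
\begin{eqnarray}
\tau(\delta_A \log_d \delta_A) = 2|A \cap \cY| + |A \cap E_Q| - H(A) = 2\nu(A). \label{relent}
\end{eqnarray}
In particular $\delta_A = 1$ for independent $A$. For $j \notin A$, the operator $\delta_A$ is the average of the conjugates of $\delta_{A \cup j}$ by $n$ unitaries on $j$, one of which is the identity. (Use the Weyl operators if $j$ is quantum and the cyclic shifts if $j$ is classical.) Hence $\delta_{A \cup j} \leq n \delta_A$. Starting from a maximal independent subset of $A$, we get $\delta_A \leq n^{\nu(A)}$. Together with (\ref{relent}), this forces every non-zero eigenvalue of $\delta_A$ to equal $n^{\nu(A)}$.
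\end{proof}

Fix a model, not necessarily minimal. Put $\langle x \rangle = \tau(\delta x)$, and write $x \approx y$ if $\langle (x-y)^\dagger (x-y) \rangle = 0$. For $x, y \in \cB_A$ this means $x P_A = y P_A$. So $\approx$ is preserved by multiplication on the left, and it is equality on $\cB_A$ when $A$ is independent.

Suppose that $X$ is independent, that $x, x' \in \cB_X$, and that $x \approx y$ and $x' \approx z$, where $y$ and $z$ act on two disjoint sets outside $X$. Then
\begin{eqnarray}
x x' \approx x z = z x \approx z y = y z \approx y x' = x' y \approx x' x, \quad \mbox{so } x x' = x' x. \label{comm}
\end{eqnarray}

\begin{lemma}\label{lem:prod}
If $A \cap A'$ is independent and $\nu(A \cup A') = \nu(A) + \nu(A')$, then $\delta_{A \cup A'} = \delta_A \delta_{A'}$.
\end{lemma}

\begin{proof}
We have $\tau(\delta_A \delta_{A'}) = \tau(\delta_{A \cap A'}^2) = 1$, so $\tau(P_A P_{A'}) = \tau(P_{A \cup A'})$. Since $P_{A \cup A'} \leq P_A, P_{A'}$, we get $\| P_A P_{A'} - P_{A \cup A'} \|^2 = \tau(P_A P_{A'}) - \tau(P_{A \cup A'}) = 0$.
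\end{proof}

\paragraph{Tight subsets of a circuit.}
Let a circuit $C$ be the disjoint union of non-empty sets $X$ and $\bar{X}$. Define $T_{X\bar{X}} : \cB_{\bar{X}} \to \cB_X$ by $T_{X\bar{X}}\, y = \mathbb{E}_X(\delta y)$, so that $\tau(x^\dagger\, T_{X\bar{X}}\, y) = \langle x^\dagger y \rangle$. Its adjoint is $T_{\bar{X}X}$. Both $X$ and $\bar{X}$ are independent, so for $x \in \cB_X$ and $y \in \cB_{\bar{X}}$,
\begin{eqnarray}
\langle (x-y)^\dagger (x-y) \rangle = \|x\|^2 + \|y\|^2 - \langle x^\dagger y \rangle - \langle y^\dagger x \rangle. \label{dist}
\end{eqnarray}
Hence the singular values of $T_{X\bar{X}}$ are at most $1$, and its pairs of singular vectors for the value $1$ are exactly the pairs with $x \approx y$.

These singular values are the Schmidt coefficients of the vector $\delta_C \in \cB_X \otimes \cB_{\bar{X}}$, and their squares sum to $\|\delta_C\|^2 = n$. So the Schmidt rank is at least $n$, with equality if and only if all non-zero singular values are $1$. In the case of equality we call $X$ \emph{tight} in $C$. Complements of tight sets are tight.

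For tight $X$, the range of $T_{X\bar{X}}$ is the $n$-dimensional space
\begin{eqnarray}
\cN_X = \{ x \in \cB_X : x \approx y \mbox{ for some } y \in \cB_{\bar{X}} \}.
\end{eqnarray}
For any orthonormal basis $x_1, \cdots, x_n$ of $\cN_X$,
\begin{eqnarray}
\delta_C = \sum_{g=1}^n x_g y_g^\dagger, \quad \mbox{where } y_g \in \cB_{\bar{X}}, ~ y_g \approx x_g. \label{schmidt}
\end{eqnarray}
The right side of (\ref{dist}) does not change when $x, y$ are replaced by their adjoints. Also, $x \approx y$ and $x' \approx y'$ give $x x' \approx x y' = y' x \approx y' y$. Therefore $\cN_X$ is a unital $*$-subalgebra, and $x \mapsto y$ is a $*$-anti-isomorphism from $\cN_X$ onto $\cN_{\bar{X}}$. In particular $\delta_C \in \cN_X \otimes \cN_{\bar{X}}$. In a minimal model every one-element set $\{j\} \subsetneq C$ is tight, with $\cN_j = \cB_j$, because the Schmidt rank is at most $\dim \cB_j = n$.

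\begin{lemma}\label{lem:uncross}
If $X, X'$ are tight in $C$, $X \cap X' \neq \emptyset$ and $X \cup X' \neq C$, then $X \cap X'$ and $X \cup X'$ are tight.
\end{lemma}

\begin{proof}
View $\delta_C / \sqrt{n}$ as a pure state in the tensor product of the Hilbert spaces $\cB_j$, $j \in C$. On any non-empty proper subset of $C$, its reduced state has eigenvalues at most $1/n$. The entropy of that subset is therefore at least $\log n$, with equality exactly when the subset is tight. Now apply strong subadditivity to $X$ and $X'$.
\end{proof}

A \emph{theta} is a triple $(S_1, S_2, S_3)$ of disjoint non-empty sets such that the union of any two is a circuit and the union of all three has nullity $2$. The next lemma is a double Markov chain argument, related to the one in \cite{Linden_Winter}.

\begin{lemma}\label{lem:theta}
In a theta, each $S_i$ is tight in both circuits that contain it. The algebra $\cN_{S_i}$ is the same for both circuits, and it is commutative.
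\end{lemma}

\begin{proof}
Abbreviate $S_i$ by $i$. Lemma \ref{lem:prod} gives $\delta_{123} = \delta_{12} \delta_{23}$. For $z \in \cB_{S_3}$ we get
\begin{eqnarray}
T_{13} z = \mathbb{E}_1(\delta_{12} \delta_{23} z) = \mathbb{E}_1(\delta_{12} \, T_{23} z) = T_{12} T_{23} z.
\end{eqnarray}
The same holds for any order of the indices, so $T_{13} = T_{12} T_{21} T_{13}$. Thus $T_{12} T_{12}^\dagger$ fixes the range of $T_{13}$, which has dimension at least $n$. So $T_{12}$ has $n$ singular values equal to $1$ and no other non-zero ones, and its range is that of $T_{13}$. By symmetry this proves the first two claims. Commutativity follows from (\ref{comm}).
\end{proof}

In a binary matroid, thetas arise as follows. Let $C$ be a circuit and $C'$ a cycle. Then $C' \setminus C$ is a disjoint union of circuits $K_1, \cdots, K_t$ of the contraction $M/C$. Since $\nu(C \cup K_i) = 2$, the non-empty cycles inside $C \cup K_i$ are $C$, $K_i \cup S_i$ and $K_i \cup (C \setminus S_i)$, for a set $S_i \subset C$ that is unique up to complement. Unless $S_i \in \{\emptyset, C\}$, the triple $(S_i, C \setminus S_i, K_i)$ is a theta, and so $S_i$ is tight in $C$. The only cycles inside $C$ are $\emptyset$ and $C$, so
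\begin{eqnarray}
C' + \sum_{i=1}^t (K_i \cup S_i) \in \{\emptyset, C\}. \label{ears}
\end{eqnarray}

\paragraph{Product stabilizers.}
Let $\Pi$ be a partition of a circuit $C$ into at least three blocks. Let $G(\Pi)$ be the group of operators $U = \prod_{B \in \Pi} U_B$ with $U_B \in \cB_B$ unitary and $U \approx 1$.

For such a $U$, take expectations in $U_B^\dagger \approx \prod_{B' \neq B} U_{B'}$. The numbers $t_B = |\tau(U_B)| \leq 1$ then satisfy $t_B = \prod_{B' \neq B} t_{B'}$. As there are at least three blocks, they are all $0$ or all $1$. In the second case $U$ is a scalar, so $U = 1$. Consequently,
\begin{eqnarray}
\mbox{distinct elements of } G(\Pi) \mbox{ have orthogonal factors on every block.} \label{orth}
\end{eqnarray}
So $G(\Pi)$ is finite. The average of its elements is a projection of trace $1/|G(\Pi)|$ that dominates $P_C$, and hence $|G(\Pi)| \leq n$.

We call $\Pi$ \emph{split} if $|G(\Pi)| = n$. In that case
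\begin{eqnarray}
\delta_C = \sum_{U \in G(\Pi)} U, \label{split}
\end{eqnarray}
and every block is tight. We call $C$ \emph{fully split} if its partition into single elements is split, and we then denote the group by $G_C$. For such a circuit, counting shows that $G(\Pi) = G_C$ for every $\Pi$ with at least three blocks.

\begin{lemma}\label{lem:four}
Let $\Pi = \{X_1, X_2, X_3, X_4\}$ be a partition of a circuit $C$ in which the union of any two blocks is tight. Then $\Pi$ is split.
\end{lemma}

\begin{proof}
Each $X_i$ is tight by Lemma \ref{lem:uncross}. So $\delta_C/\sqrt{n}$ is a pure state of the four $n$-dimensional Hilbert spaces $\cN_{X_i}$, and its reduced state on any one, two or three of them is $1/n$ times a projection. After rescaling, its reduced state on the first three is therefore itself a model of order $n$. The algebras of this new model are full $n \times n$ matrix algebras, and its matroid is $U_{1,3}$, whose three elements form a theta.

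Apply Lemma \ref{lem:theta} to the new model. We obtain a commutative $*$-algebra of dimension $n$ on each of the three spaces, i.e., the diagonal algebra of an orthonormal basis $(x_{ig})_{g=1}^n$ of $\cN_{X_i}$. The anti-isomorphisms between these algebras match their rank one projections. So, with suitable numbering, the three-party state is supported on the span of the vectors $x_{1g} \otimes x_{2g} \otimes x_{3g}$. Therefore
\begin{eqnarray}
\delta_C = \sum_{g=1}^n x_{1g} x_{2g} x_{3g} x_{4g},
\end{eqnarray}
and the operators $x_{4g} \in \cB_{X_4}$ are orthonormal because $X_4$ is tight.

Return to the original model and fix $g$, which we drop from the notation. Comparing with (\ref{schmidt}) for the sets $X_1$ and $X_1 \cup X_2$ gives
\begin{eqnarray}
x_1 \approx (x_2 x_3 x_4)^\dagger, \qquad x_1 x_2 \approx (x_3 x_4)^\dagger. \label{two}
\end{eqnarray}
Multiplying the second relation by $x_2^\dagger$ yields $x_1 x_2^\dagger x_2 \approx x_1$. As $X_1 \cup X_2$ is independent, $x_2^\dagger x_2 = 1$. By symmetry all four factors are unitary, and the first relation in (\ref{two}) gives $x_1 x_2 x_3 x_4 \approx 1$. So $G(\Pi)$ has $n$ elements.
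\end{proof}

\begin{lemma}\label{lem:refine}
Let $M$ be binary and 3-connected. If a circuit $C$ has a split partition $\Pi$, then $C$ is fully split.
\end{lemma}

\begin{proof}
It suffices to show that any block $B$ with $|B| \geq 2$ can be divided so that the partition remains split.

We first find a tight set $S$ that \emph{crosses} $B$, meaning that $S$ and $C \setminus S$ each meet both $B$ and $C \setminus B$. Since $|C \setminus B| \geq 2$ and $M$ is 3-connected, (M3) gives a set $I \subset E \setminus C$ such that $\kappa(B) \geq 2$ in the restriction $M'$ of $M/I$ to $C$. The cycles of $M'$ are the sets $C' \cap C$, where $C' \subset C \cup I$ is a cycle of $M$. By (\ref{ears}), they are spanned by $C$ and by cycles of $M'$ that are tight in $C$. Suppose that none of these tight sets crosses $B$. Then each of them, or its complement, lies in $B$ or in $C \setminus B$. This gives $\nu(C) \leq 1 + \nu(B) + \nu(C \setminus B)$ in $M'$, so $\kappa(B) \leq 1$ by (\ref{kappa}), a contradiction.

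There are at least two blocks other than $B$. So we can choose distinct blocks $B', B'' \neq B$ with $B' \cap S \neq \emptyset$ and $B'' \not\subset S$. Two applications of Lemma \ref{lem:uncross} show that $S \cup B'$ and then
\begin{eqnarray}
S' = (S \cup B') \cap (C \setminus B'')
\end{eqnarray}
are tight. The set $S'$ contains $B'$, avoids $B''$, and satisfies $S' \cap B = S \cap B$.

Consider (\ref{split}) across the cut $(S', C \setminus S')$. By (\ref{orth}) for $B'$ and $B''$, the Schmidt vectors of different terms $U$ are orthogonal on both sides of the cut. So the Schmidt ranks of the $n$ terms add up to the Schmidt rank of $\delta_C$, which is $n$. Each $U$ therefore has Schmidt rank one. Hence each $U_B$ is a product of operators on $B \cap S$ and $B \setminus S$, and these can be scaled to be unitary.
\end{proof}

\paragraph{The 3-connected case.}
We write $\propto$ for equality up to a phase.

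\begin{lemma}\label{lem:pauli}
Let $M$ be binary and 3-connected with $|E| \geq 4$. Consider a minimal model of order $n$ in which some $\cB_e$ is noncommutative. Then $n = 2^k$, and each $\cB_j$ has an orthonormal basis of unitaries $V_j(g)$, $g \in \F_2^k$, such that $V_j(g) V_j(h) \propto V_j(g+h)$ and
\begin{eqnarray}
\prod_{j \in C} V_j(g) \approx \mbox{a phase, for every cycle } C \mbox{ and every } g. \label{stab}
\end{eqnarray}
Every circuit $C$ is fully split, and up to phases $G_C$ consists of the products in (\ref{stab}).
\end{lemma}

\begin{proof}
\emph{Step 1: some circuit is fully split.} If two circuits met only in $e$, then $\cB_e = \cN_e$ would be commutative by (\ref{comm}). So by (M2), $M$ has a minor $M / I \setminus I'$ isomorphic to $F_7^*$, where we may take $I$ independent.

The cycle space of $M \setminus I'$ then has dimension $3$. Each element $j \notin I'$ defines a linear form on this space, namely membership of $j$ in a cycle. The seven elements of the minor give the seven non-zero forms. Grouping the elements with non-zero forms by their forms gives non-empty classes $X_1, \cdots, X_7$. With suitable numbering, the non-empty cycles of $M \setminus I'$ are the following unions of classes:
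\begin{eqnarray}
1234, \quad 1256, \quad 3456, \quad 1357, \quad 2457, \quad 2367, \quad 1467.
\end{eqnarray}
All seven are circuits, and any two of them belong to a theta. The union of any two classes in $1234$ is the intersection of $1234$ with another of these circuits, so it is tight by Lemma \ref{lem:theta}. By Lemmas \ref{lem:four} and \ref{lem:refine}, the circuit $1234$ is fully split.

\emph{Step 2: all circuits are fully split.} Let $(S_1, S_2, S_3)$ be a theta in which $S_1 \cup S_2$ is fully split. We claim that its other two circuits are fully split, and that for each $u_1 u_2 \in G_{S_1 \cup S_2}$, with $u_i \in \cB_{S_i}$ unitary, there is a unitary $u_3 \in \cB_{S_3}$ such that
\begin{eqnarray}
u_2 u_3 \in G_{S_2 \cup S_3}, \qquad u_1 u_3^\dagger \in G_{S_1 \cup S_3}. \label{pass}
\end{eqnarray}
The claim is symmetric in $S_1$ and $S_2$, and circuits have at least three elements, so we may assume $|S_2| \geq 2$. We have $u_2^\dagger \approx u_1$. By Lemma \ref{lem:theta} there is a unitary $u_3 \in \cN_{S_3}$ with $u_3 \approx u_2^\dagger \approx u_1$, so that $u_2 u_3 \approx 1$ and $u_1 u_3^\dagger \approx 1$. The $n$ operators $u_2 u_3$ are distinct by (\ref{orth}). Hence the partition of $S_2 \cup S_3$ into $S_3$ and the single elements of $S_2$ is split. By Lemma \ref{lem:refine} this circuit is fully split, so each $u_3$ is a product over single elements. The $n$ operators $u_1 u_3^\dagger$ then show that $S_1 \cup S_3$ is fully split. This proves the claim.

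Next, any two circuits $C \neq C'$ through an element $j$ are joined by a chain of circuits through $j$ in which consecutive circuits belong to a theta. To see this, take a circuit $K \subset C' \setminus C$ of $M/C$, with cycles $K \cup S$ and $K \cup (C \setminus S)$, where $j \in S$. The second cycle avoids $j$, so it is not contained in the circuit $C'$. Hence $C \setminus S \not\subset C'$. It follows that $(S, C \setminus S, K)$ is a theta, and that the circuit $C'' = K \cup S$ contains $j$ and satisfies $|C'' \cup C'| < |C \cup C'|$. Induction on $|C \cup C'|$ gives the chain.

Since $M$ is connected, all circuits are now fully split. For $j \in C$, the factors at $j$ of the elements of $G_C$, taken up to phase, form a group $G_j$. By (\ref{pass}) and the chains just constructed, $G_j$ does not depend on $C$. By (\ref{orth}), the natural map $G_C \to G_j$ is an isomorphism, and representatives of $G_j$ form an orthonormal basis of $\cB_j$.

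\emph{Step 3: the groups have exponent two.} Let $U = u_1 u_2 u_3 u_4 \in G_{1234}$, where $u_i$ now acts on the class $X_i$. Apply (\ref{pass}) to the theta $(34, 12, 56)$, and then to the theta $(26, 15, 37)$. This gives unitaries $u_5, u_6, v_3, v_7$ on the indicated classes with
\begin{eqnarray}
u_1 u_2 u_5 u_6 \in G_{1256}, \qquad u_1 v_3 u_5 v_7 \in G_{1357}, \qquad u_2 v_3^\dagger u_6 v_7^\dagger \in G_{2367}.
\end{eqnarray}
Now apply (\ref{pass}) directly to $U$, with the thetas $(24, 13, 57)$ and $(14, 23, 67)$. We find that $G_{1357}$ has an element with factors $u_1, u_3$, and that $G_{2367}$ has an element with factors $u_2, u_3$. An element of these groups is determined by any one factor, so $v_3 \propto u_3$ and $v_3^\dagger \propto u_3$. Thus $u_3^2$ is a scalar, and $U^2 = 1$. By connectivity all the groups $G_C$ and $G_j$ are isomorphic. They are therefore isomorphic to $\F_2^k$, and $n = 2^k$.

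\emph{Step 4: the groups can be identified consistently.} We adapt the usual proof that binary matroids are uniquely representable \cite{Oxley}. Fix a basis $J$ of $M$. For $f \notin J$, let $C_f \subset J \cup f$ be the fundamental circuit. Join $b \in J$ to $f \notin J$ when $b \in C_f$. This bipartite graph is connected, and each edge carries the isomorphism $\phi_{bf} : G_f \to G_{C_f} \to G_b$.

We show that these isomorphisms compose to the identity around every closed path. Splitting along chords, it suffices to treat a chordless closed path $f_1, b_1, \cdots, f_t, b_t$. The cycle $C_{f_1} + \cdots + C_{f_t}$ is non-empty, contains no $b_i$, and lies in $J \cup \{f_1, \cdots, f_t\}$. Choose a circuit $C$ inside it. For $U \in G_C$, let $g_i \in G_{f_i}$ be the factor of $U$ at $f_i$, which is trivial if $f_i \notin C$. Let $U_i \in G_{C_{f_i}}$ have the factor $g_i$ at $f_i$. By Step 3, the operator $U U_1 \cdots U_t \approx 1$ lies in $\cB_J$, so it equals $1$. Its factor at $b_i$ gives
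\begin{eqnarray}
\phi_{b_i f_i}(g_i) = \phi_{b_i f_{i+1}}(g_{i+1}), \quad i \mbox{ modulo } t.
\end{eqnarray}
So $g_1$ is fixed by the composition around the path. It also determines all the $g_i$, and hence $U$, because $C$ contains some $f_i$. There are $n$ choices of $U$, so the composition fixes all of $G_{f_1}$.

We may therefore identify every $G_j$ with $\F_2^k$ in such a way that every $\phi_{bf}$ is the identity. Let $V_j(g)$ be a representative of $g \in G_j$. Then (\ref{stab}) holds for the fundamental circuits, and multiplying these relations gives it for all cycles. For a circuit $C$, the $n$ products in (\ref{stab}) exhaust $G_C$ up to phases.
\end{proof}

\paragraph{All binary matroids.}
Call a set $W \subset E$ \emph{even} if $|W \cap C \cap C'|$ is even for all cycles $C, C'$. Sums of even sets are even.

\begin{lemma}\label{lem:even}
Consider a minimal model of order $n$ of a connected binary matroid $M$ with $|E| \geq 2$. Let $L$ be the set of elements $j$ for which $\cB_j$ is noncommutative. Then every $e \in L$ lies in an even set $W \subset L$. If $n = 4$, then $L$ itself is even.
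\end{lemma}

\begin{proof}
We use induction on $|E|$. We may assume that $L$ is non-empty, and we fix $e \in L$.

\emph{Case 1: $E$ is a circuit.} The algebra $\cB_e = \cN_e$ is anti-isomorphic to a subalgebra of $\cB_{E \setminus e}$. So $L$ has another element $e'$, and $\{e, e'\}$ is even.

For $n = 4$ we use the spin flip, which also underlies the shadow bounds for qubit codes (see, e.g., \cite{Rains}). For $j \in L$, the algebra $\cB_j$ consists of the $2 \times 2$ matrices, and $x \mapsto 2\tau(x) - x = \sigma_y x^{T} \sigma_y$ is an anti-automorphism of it. For $j \notin L$, the identity map is an anti-automorphism. The tensor product $\Theta$ of these maps is an anti-automorphism, so it preserves spectra. All proper marginals of $\delta - 1$ vanish, so $\delta - 1$ is a sum of products of traceless factors. Hence $\Theta(\delta - 1) = (-1)^{|L|}(\delta - 1)$. The spectrum $\{3, -1\}$ of $\delta - 1$ is not symmetric about $0$, so $|L|$ is even.

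\emph{Case 2: $M$ is 3-connected and $E$ is not a circuit.} If $|E| \leq 3$, then $M = U_{1,3}$ and Lemma \ref{lem:theta} gives $L = \emptyset$. So $|E| \geq 4$, and Lemma \ref{lem:pauli} applies.

The unitaries $V_j(g)$ and $V_j(h)$ commute up to a phase. This phase is $\pm 1$ because $V_j(g)^2$ is a scalar. Since the $V_e(g)$ span $\cB_e$, there are $g, h$ such that $V_e(g)$ and $V_e(h)$ anticommute. Put
\begin{eqnarray}
W = \{ j : V_j(g) V_j(h) = - V_j(h) V_j(g) \}, \quad \mbox{so that } e \in W \subset L.
\end{eqnarray}
For cycles $C, C'$, let $U = \prod_{j \in C} V_j(g)$ and $U' = \prod_{j \in C'} V_j(h)$. Then $U U' = (-1)^{|W \cap C \cap C'|} U' U$. By (\ref{stab}), $U U'$ and $U' U$ are equivalent under $\approx$ to the same phase. So $W$ is even. If $n = 4$, then $g, h$ span $\F_2^2$, so $V_j(g)$ and $V_j(h)$ generate $\cB_j$ for each $j$, and $W = L$.

\emph{Case 3: $M$ has a 2-separation $(A_1, A_2)$ and $E$ is not a circuit.} If both sides were independent, (\ref{kappa}) would give $\nu(E) \leq 1$, and $E$ would be a circuit by connectivity. So the restriction of $M$ to one side, say $A_1$, has a component $A$ with at least two elements. Since $r(A_1) = r(A) + r(A_1 \setminus A)$, we have $\kappa(A) \leq \kappa(A_1)$. Replacing $A_1$ by $A$, we may assume that the restriction of $M$ to $A_1$ is connected.

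Take $M_1, M_2, p$ from (M4), and a circuit $C = X_1 \cup X_2$ with $\emptyset \neq X_i \subset A_i$. The cycles of $M$ inside $A_1 \cup X_2$ are the cycles of $M_1$ with $p$ replaced by the whole of $X_2$. The same holds with the indices exchanged.

We claim that $X_1$ is tight in $C$. Single elements are tight, so by Lemma \ref{lem:uncross} the maximal tight subsets of $X_1$ partition $X_1$. Suppose that there are two different parts $B, B'$, and take a circuit $C' \subset A_1$ that meets both. In (\ref{ears}), each $S_i$ contains all or none of $X_2$, so we may choose $S_i \subset X_1$. Then $C' = \sum_i (K_i \cup S_i)$. Each non-empty $S_i$ is tight, so it lies in a single part. The sum of the terms with $\emptyset \neq S_i \subset B$ consists of $C' \cap B$ and some of the sets $K_i$. It is thus a non-empty cycle inside $C'$ that misses $B'$. This is impossible since $C'$ is a circuit, and the claim follows.

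Lemma \ref{lem:prod} and (\ref{schmidt}) now give
\begin{eqnarray}
\delta_{A_1 \cup X_2} = \delta_{A_1} \delta_C \in \cB_{A_1} \otimes \cN_{X_2}.
\end{eqnarray}
The marginals of this operator are $\delta_A$ and $\delta_{A \cup X_2}$ for $A \subset A_1$. It is therefore a minimal model of $M_1$ of order $n$, with $\cB_p = \cN_{X_2}$ and the restricted trace. In the same way, $\delta_{A_2 \cup X_1}$ is a minimal model of $M_2$ with $\cB_p = \cN_{X_1}$. The two algebras at $p$ are anti-isomorphic. So the sets $L_1, L_2$ of noncommutative elements of the two models both contain $p$ or both avoid it.

By (M4), if $W_i$ is even in $M_i$ and the sets $W_1, W_2$ both contain or both avoid $p$, then $W_1 + W_2$ is even in $M$. Both $M_i$ are smaller than $M$. If $e \in A_1$, the induction hypothesis gives an even set $W_1 \subset L_1$ that contains $e$. If $p \notin W_1$, take $W_2 = \emptyset$. Otherwise $p \in L_2$, and we take an even set $W_2 \subset L_2$ that contains $p$. Then $W = W_1 + W_2$ is as required. The argument for $e \in A_2$ is the same. If $n = 4$, then $L = L_1 + L_2$ is even.
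\end{proof}

\paragraph{Completing the converse.}
Let $\cA$ be $d$-ideal without a 2-out-of-3 minor, and let $M$ be the connected matroid from Theorem \ref{thm:ent}. A $U_{2,4}$ minor of $M$ that contains $R$ would give a 2-out-of-3 minor of $\cA$, with $A$ the contracted set. So $M$ is binary by (M1). The sets $D \cup R$, $D \in \cD$, are circuits. A sum of an odd number of them is a cycle that contains $R$, so the shares in it form a qualified set. This is (C1).

By Lemmas \ref{lem:model} and \ref{lem:even}, each $e \in E_Q$ lies in an even set $W_e \subset E_Q$. If an even set $W \subset E_Q$ contains $R$, then $W \setminus R$ is odd, as we see by taking $C = D_1 \cup R$ and $C' = D_2 \cup R$. In particular $W_R \setminus R$ is odd, so $\cQ \neq \emptyset$. For any $Q \in \cQ$, one of the even sets $W_R$, $W_Q$, $W_R + W_Q$ contains both $R$ and $Q$. This gives (C2). If $d = 2$, then $n = 4$ and $E_Q$ is even, so $\cQ$ is odd.

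\subsection{Achievability}

Let $M$ be the binary matroid whose cycle space is spanned by the sets $D \cup R$, $D \in \cD$. A cycle that contains $R$ is a sum of an odd number of these sets. So (C1) implies that the port of $M$ is $\cA$. For each odd set $W$, the set $W \cup R$ is even, by (\ref{odd}) and bilinearity.

Let $d = 2^m > N_2$. Take a uniformly random $\F_d$-linear combination of the indicator vectors of the sets $W \cup R$, with $W$ odd. By (C2), each coordinate in $E_Q$ vanishes with probability $1/d$. There are $N_2 + 1 \leq d$ such events, and they overlap at the zero combination. So some combination $w \in \F_d^E$ has support exactly $E_Q$. If $\cQ$ is odd, we may instead take $d = 2$ and let $w$ be the indicator vector of $E_Q$. In both cases, with $\cC \subset \F_d^E$ the span of the cycles,
\begin{eqnarray}
\sum_{j \in E} w_j a_j b_j = 0, ~\forall a, b \in \cC. \label{selforth}
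\end{eqnarray}

On a $d$-dimensional system, let $\mathsf{X}^\alpha |x\rangle = |x + \alpha\rangle$ and $\mathsf{Z}^\beta |x\rangle = (-1)^{\mathrm{tr}(\beta x)} |x\rangle$, where $\mathrm{tr} : \F_d \to \F_2$ is the field trace. Each classical share consists of two $\F_d$-valued digits. For $a, b \in \cC$, set
\begin{eqnarray}
U(a, b) = \bigotimes_{j \in E_Q} \mathsf{X}^{a_j} \mathsf{Z}^{w_j b_j} \otimes \bigotimes_{j \in \cY} \big( \mathsf{Z}^{a_j} \otimes \mathsf{Z}^{b_j} \big).
\end{eqnarray}
By (\ref{selforth}), $U(a,b) U(a',b') = U(a+a', b+b')$. So $\sum_{a, b \in \cC} U(a,b)$ is a positive multiple of a non-zero projection. Normalizing it gives a state $\rho$ that is diagonal on the classical shares.

The factor of $U(a,b)$ at $j$ is traceless unless $a_j = b_j = 0$. Hence the reduced state on $A$ is proportional to the sum over the $d^{2\nu(A)}$ pairs $(a,b)$ supported in $A$. It is thus a normalized projection, with entropy
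\begin{eqnarray}
H(A) = 2|A \cap \cY| + |A \cap E_Q| - 2\nu(A) = 2r(A) - |A \cap E_Q|.
\end{eqnarray}
Since $\emptyset \notin \cA$, we have $r(R) = 1$, so $R$ is maximally mixed. Therefore $\rho$ is the Choi state of a channel from the secret to the shares. The constraints (\ref{req}) follow from (\ref{incr}) with $f = r$. The shares have the ideal sizes, which completes the proof. \qed

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:rigid}

A connected matroid is determined by its port, so the matroid of Theorem \ref{thm:ent} is the given one. Apply Lemma \ref{lem:model}, and then Lemma \ref{lem:pauli} with $e = R$. We get $d^2 = 2^k$, so $k = 2m$ and $d = 2^m$. Choose the phases so that $V_j(g)^2 = 1$ for all $j$ and $g$.

For $j \in E_Q$, the operators $V_j(g)$ span a full matrix algebra. The alternating form on $\F_2^{2m}$ that records their commutation signs is therefore non-degenerate. A symplectic basis gives $m$ anticommuting pairs of involutions, with different pairs commuting. In a suitable basis of $\mathbb{C}^d$ these are the Pauli operators $\mathsf{X}, \mathsf{Z}$ of $m$ qubits.

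For $j \in \cY$, a basis of $\F_2^{2m}$ gives $2m$ functions with values $\pm 1$ that generate the diagonal algebra. They label the $2^{2m}$ values of the share by $2m$ bits, and they act as $\mathsf{Z}$ on these bits.

So every $G_C$ consists of Pauli operators. Start from a basis $J$ of the matroid and add the fundamental circuits one at a time. Lemma \ref{lem:prod} and (\ref{split}) give
\begin{eqnarray}
\delta = \prod_{f \notin J} \delta_{C_f} = \prod_{f \notin J} \Big( \sum_{U \in G_{C_f}} U \Big).
\end{eqnarray}
These Pauli operators all fix the support of $\rho$, so they commute. Hence $\rho$ is the normalized projection onto their common fixed space. \qed

\section{Proof of Theorem \ref{thm:grid}}\label{sec:grid}

The patterns form a $4$-dimensional space over $\F_2$. Nine of its non-empty members have four cells, and are obtained by deleting a row and a column. The other six have six cells, and are the complements of permutation matrices. Two disjoint non-empty patterns would add up to a pattern with at least eight cells, so any two non-empty patterns have a cell in common. It follows that no non-empty pattern properly contains another, so the sets in the definition are indeed minimal.

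Any two qualified sets contain a common cell, and hence a common quantum share. So the structure is feasible by Theorem 1 of \cite{Sun}.

The parity of the number of diagonal cells is a linear function of the pattern, so (C1) holds. The structure is therefore the port of the binary matroid $M$ spanned by the sets $D \cup R$. A uniformly random vector orthogonal to all cycles of $M$ is a classical scheme with a one-bit secret and one-bit shares.

Every circuit of $M$ consists of the shares in a non-empty pattern, possibly together with $R$. So any two circuits have at least two quantum shares in common, and (\ref{notone}) holds. By Theorem \ref{thm:ent}, the function (\ref{ent}) satisfies the basic inequalities. It has $H(Y_i) = 2$ and $H(Q_j) = H(R) = 1$, and it satisfies (\ref{req}) by (\ref{incr}).

It remains to show that there is no odd set. For $i \neq j$, let $D_{ij}$ consist of the shares outside row $i$ and column $j$. This pattern has exactly one diagonal cell, so $D_{ij} \in \cD$. For $\{i, j, l\} = \{1, 2, 3\}$,
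\begin{eqnarray}
D_{ij} \cap D_{ji} = \mbox{cell } (l, l), \qquad D_{ij} \cap D_{jl} = \mbox{cell } (l, i).
\end{eqnarray}
All nine cells occur in this way. In particular no share is redundant, and an odd set $W$ must have an odd number of shares in every cell. But $D_{12}$ consists of four cells, so $|D_{12} \cap W|$ is even. This contradicts (\ref{odd}) with $D_1 = D_2 = D_{12}$, so (C2) fails.

The port of a binary matroid has no 2-out-of-3 minor, since such a minor would give a $U_{2,4}$ minor of the matroid. By Theorem \ref{thm:main}, the grid structure is not ideal. \qed

\end{document}
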